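\documentclass[a4paper,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rb}{\overline R}

\begin{document}
\begin{frontmatter}
\title{Screening of model errors in data assimilation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove local error estimates for nudging the $2d$ and $3d$ Navier--Stokes equations with an imperfect model, despite the nonlocal pressure. The data are cell averages on a quasi-uniform simplicial mesh of width $H$, and errors are measured in $L^2$ over time windows. Consider a region where $H^2|\nabla u|/\nu$ is small and the nudged velocity is bounded by $U$. For every nudging parameter $\chi$, the error there is controlled by the nearby data misfit and the nearby model error. All other influences decay exponentially on the length $\ell=H+UH^2/\nu$. If the flow is resolved in this sense throughout a convex domain, and $H$ is small relative to the model error, then the long-time error at distance $\rho$ from the model error is $\mathcal O(\chi^{-1}+\exp(-\gamma\rho/\ell))$. This holds at fixed $H$, for all $\chi\ge\nu/H^2$ and all Leray--Hopf nudged solutions. The term $\chi^{-1}$ cannot be improved. We also give a modified, limited-area scheme that needs no boundary data. Where the model is right and the flow is resolved, it recovers the velocity in a cell from a number of nearby sensors that is polylogarithmic in the tolerance.
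\end{abstract}
\end{frontmatter}

\section{Introduction}
A flow model is usually wrong in particular places: near an unknown obstacle, in a zone with omitted physics, or along the artificial boundary of a regional computation. In an incompressible fluid the pressure carries such a defect to the whole domain at once. We ask whether coarse data can prevent this.

We use the setting of \c{C}{\i}b{\i}k, Fang, Layton and Siddiqua \cite{CFLS}. The true velocity solves
\begin{equation}\label{true}
u_t+u\cdot\nabla u-\nu\Delta u+\nabla p+\omega R(u)=f,\qquad\nabla\cdot u=0.
\end{equation}
The computed velocity omits $\omega R(u)$ and is nudged toward data $I_Hu$:
\begin{equation}\label{nudged}
v_t+v\cdot\nabla v-\nu\Delta v+\nabla q-\chi I_H(u-v)=f,\qquad\nabla\cdot v=0.
\end{equation}
We write $e=u-v$ for the error and $r=-\omega R(u)$ for the model error. No structure of $R$ will be used. As in the computations of \cite{CFLS}, $I_H$ takes averages over the cells of a simplicial mesh.

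In \cite{CFLS} the contribution of $r$ to $\|e\|$ is shown to be $\mathcal O(\chi^{-1/2})$, under conditions that include $\chi\le C\nu/H^2$. Thus $\chi\to\infty$ is allowed only together with $H\to0$, when the data alone determine the flow. The estimate also does not distinguish places where the model is right from places where it is wrong. For fixed $H$ some error must remain, since a model error can sustain an eddy inside a single cell without changing the data. We show that, in a resolved flow, what remains is concentrated near the model error.

Given a velocity bound $U$, set
\begin{equation}\label{scales}
\tau=\frac{H^2}{\nu},\qquad\Lambda=1+\frac{UH}{\nu},\qquad\ell=\Lambda H=H+U\tau .
\end{equation}
We call a flow \emph{resolved} in a region if $\tau|\nabla u|$ is below a small constant there. The cell Reynolds number $UH/\nu$ may be large.

Section \ref{sec:screen} proves the main estimate, Theorem \ref{main}. Where $u$ is resolved and $v$ is bounded, the error is controlled by the misfit $I_He$ and by $r$, with weights that decay exponentially on the length $\ell$ and the time $\tau$. The remainder is exponentially small. The estimate contains neither $\chi$ nor the pressure, and no equation is assumed outside the region.

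Section \ref{sec:chi} treats a flow that is resolved everywhere, with $H$ small relative to the size of $r$. No regularity of $v$ is assumed. For every $\chi\ge1/\tau$, the long-time error at distance $\rho$ from the support of $r$, averaged over a time $\tau$, is at most
\begin{equation}\label{law}
C\Big(\frac{\Lambda^2}{\chi}+\tau\exp(-\gamma\rho/\ell)\Big)\sup_t\|r\|.
\end{equation}
So letting $\chi\to\infty$ with fixed data corrects a localized model error, away from its support, up to an exponentially small term.

Section \ref{sec:lam} gives a limited-area scheme. It has a modified convection term, uses no boundary data, and is globally well posed in $3d$. If the flow is resolved in the area and the data are imposed exactly, its error decays exponentially with the distance from the artificial boundary and from any model error. Section \ref{sec:lower} shows that the term $\chi^{-1}$ in \eqref{law} is present whenever $r$ exerts a net force. Hence the exponential gain requires the large values of $\chi$ excluded in \cite{CFLS}. It also shows that in $3d$ the length $\ell$ in Theorem \ref{main} has the right order.

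\subsection{Related Work}
The analysis of nudging for the Navier--Stokes equations (NSE) with general data goes back to Azouani, Olson and Titi \cite{AOT}; see Biswas and Price \cite{BP} for $3d$. Large and infinite nudging parameters are studied in \cite{GNT,DLR,CFMV}. Error bounds for imperfect models appear in \cite{CFL,CFLS,LPW,LSA}, and unknown forces from restricted classes are reconstructed in \cite{Mar,BCKM}. These results are global in space. Biswas, Bradshaw and Jolly \cite{BBJ} use data from a subdomain, but with a model that is exact everywhere and a Gevrey regular solution. Determining nodes in spatially extended systems without pressure were studied by Collet and Titi \cite{CT}. In regional climate modeling, interior nudging is observed to reduce the influence of the lateral boundaries \cite{vS,MSR}. We know of no earlier proof of such an effect for the NSE.

The closest mathematical idea comes from numerical homogenization. Solutions of elliptic problems posed on the kernel of a coarse interpolant decay exponentially; see M{\aa}lqvist and Peterseim \cite{MP}, Owhadi \cite{Ow}, and, for the stationary Stokes problem with constraints on faces, Hauck and Lozinski \cite{HL}. We also use exponential weights in the manner of Combes and Thomas \cite{CTh}, and we balance fluxes on vertex patches as in a posteriori error estimation \cite{BS}. The additional difficulties here are the time derivative, strong convection, and a misfit with no regularity in time. We handle them by duality, using a local lifting of the divergence and the cell averages that gains one derivative.

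\section{Notation and Preliminaries}
Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded convex polygon or polyhedron. The $L^2(\Omega)$ norm and inner product are $\|\cdot\|$ and $(\cdot,\cdot)$. We fix a conforming simplicial mesh of $\Omega$. Each cell $K$ has diameter at most $H$ and contains a ball of radius $\sigma H$. The operator $I_H$ is the $L^2$ projection onto piecewise constants, so that \cite{Beb}
\begin{equation}\label{poin}
\|w-I_Hw\|_{L^2(K)}\le H\|\nabla w\|_{L^2(K)}.
\end{equation}
Unless stated otherwise, constants depend only on $d$ and $\sigma$. We use the spaces
\[
X=H^1_0(\Omega)^d,\quad V=\{w\in X:\nabla\cdot w=0\},\quad Z=\{w\in V:I_Hw=0\}.
\]
Test functions in $Z$ remove both the pressure and the nudging term. For $S\subset\Omega$ we put
\[
[e]_{S,t}=\Big(\frac1\tau\int_t^{t+\tau}\|e(s)\|_{L^2(S)}^2\,ds\Big)^{1/2}.
\]

Most proofs are written in \emph{cell units}, in which length, time and velocity are measured by $H$, $\tau$ and $\nu/H$. Then $H=\nu=\tau=1$, $U=\Lambda-1$ and $\ell=\Lambda$, and $\chi$ stands for $\chi\tau$.

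\begin{lemma}[Bogovskii's operator, {\cite[Section III.3]{Gal}}]\label{bog}
Let $O$ be open, of diameter at most $2$, and star-shaped with respect to a ball of radius $c$. There is a linear map $\cD_O$ from the mean-zero functions in $L^2(O)$ to $H^1_0(O)^d$ with $\nabla\cdot\cD_Os=s$ and $\|\cD_Os\|_{H^1}\le C\|s\|_{L^2}$. If also $s\in H^1_0(O)$, then $\cD_Os\in H^2_0(O)^d$ and $\|\cD_Os\|_{H^2}\le C\|s\|_{H^1}$. Here $C=C(d,c)$.
\end{lemma}

A Leray--Hopf solution is a weak solution with no-slip boundary conditions that satisfies the energy inequality from time $0$ and from almost every later time. The following standard facts are used only in Section \ref{sec:chi}. Forces belong to $L^2_{\rm loc}([0,\infty);L^2(\Omega))$.

\begin{lemma}[\cite{KO,Dau} for (a); \cite{Sohr,Tem} for (b), (c)]\label{std}
(a) The Stokes operator $A$ satisfies $\|\nabla^2w\|\le C_\Omega\|Aw\|$. The constant is unchanged by dilations of $\Omega$.

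(b) Let $u$ be a bounded weak solution of the NSE with force $f_1$, and let $v$ be a Leray--Hopf solution with force $f_2$. Then $e=u-v$ satisfies
\[
\tfrac12\|e(t)\|^2+\nu\int_0^t\|\nabla e\|^2\le\tfrac12\|e(0)\|^2+\int_0^t(f_1-f_2-e\cdot\nabla u,e).
\]

(c) Starting from almost any time, a Leray--Hopf solution $v$ is strong, that is, in $L^2(H^2)\cap H^1(L^2)$, on some interval. It remains strong as long as $\|\nabla v\|$ remains bounded.
\end{lemma}

\section{Screening of model error}\label{sec:screen}
Fix a measurable set $S\subset\Omega$, times $t_1<t_2$, and $n>0$. Define
\begin{gather*}
S_n=\{x\in\mathbb R^d:\dist(x,S)<n\ell\},\qquad J=(t_1-n\tau,t_2),\\
Q_0=S\times(t_1,t_2),\qquad Q_n=S_n\times J,\qquad
\delta(x,t)=\frac{\dist(x,S)}{\ell}+\frac{(t_1-t)_+}{\tau}.
\end{gather*}
We estimate the error in $Q_0$ under three assumptions.

\medskip
A1 The region is interior: $S_n\subset\Omega$.

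\smallskip
A2 The equations hold locally: $u,v\in L^2(\Omega\times J)$ and $\nabla u,\nabla v,r\in L^2(Q_n)$. In $Q_n$, the fields $u,v$ are divergence free and satisfy \eqref{true}, \eqref{nudged} against smooth, compactly supported, divergence-free test functions.

\smallskip
A3 The flow is locally resolved: throughout $Q_n$,
\[
|v|\le U\quad\text{and}\quad\tau|\nabla u|\le\eps,
\]
or the same holds with $u$ and $v$ interchanged.

\begin{remark}
A3 asks that $H$ be a fixed fraction of the viscous length $(\nu/\sup_{Q_n}|\nabla u|)^{1/2}$, a local Kolmogorov scale. At that resolution $U\tau$ is comparable to $U/\sup_{Q_n}|\nabla u|$, a local Taylor microscale. Outside $Q_n$ both flows may be singular, unresolved, or governed by other equations.
\end{remark}

\begin{theorem}\label{main}
There are $\eps,\gamma,C>0$, depending only on $d$ and $\sigma$, such that A1, A2 and A3 imply, for every $\chi\ge0$,
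\begin{equation}\label{screen}
\begin{split}
\|e\|_{L^2(Q_0)}\le{}&C\Lambda\|\exp(-\gamma\delta)I_He\|_{L^2(Q_n)}
+C\tau\|\exp(-\gamma\delta)r\|_{L^2(Q_n)}\\
&+C\Lambda\exp(-\gamma n)\|e\|_{L^2(Q_n)}.
\end{split}
\end{equation}
\end{theorem}

The first term on the right is computable. The second vanishes if the model is right in $Q_n$. The third needs only a crude bound on the two velocities. For $\chi=0$ and $r=0$, the theorem says that two solutions of the NSE satisfying A3, with the same data in $Q_n$, are exponentially close in $Q_0$, whatever their pressures.

The rest of this section is in cell units.

\subsection{A local lifting}
Multiplication by a weight or a cutoff takes a field out of $Z$. The next lemma repairs this locally, which is impossible for the divergence constraint alone. Let $K^+$ be the union of the cells reached from $K$ in at most two steps between touching cells.

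\begin{lemma}\label{lift}
There is a linear map $\cL:X\to X$ such that $\psi-\cL\psi\in Z$ and, for every cell $K$,
\begin{equation}\label{L1}
\|\cL\psi\|_{H^1(K)}\le C\big(\|\nabla\cdot\psi\|_{L^2(K^+)}+\|I_H\psi\|_{L^2(K^+)}\big).
\end{equation}
If $\nabla\cdot\psi\in H^1_0(\Omega)$, then $\cL\psi\in H^2(\Omega)^d$ and
\begin{equation}\label{L2}
\|\cL\psi\|_{H^2(K)}\le C\big(\|\nabla\cdot\psi\|_{H^1(K^+)}+\|I_H\psi\|_{L^2(K^+)}\big).
\end{equation}
\end{lemma}

\begin{proof}
For each vertex $z$, including boundary vertices, let $\lambda_z$ be the piecewise affine hat function and let $O_z=\{x\in\Omega:\lambda_z(x)>0\}$.

\emph{Step 1: geometry of the patches.} We have $|\nabla\lambda_z|\le1/(2\sigma)$. So for each cell $K\ni z$, the affine extension of $\lambda_z|_K$ is positive on $B(z,\sigma)$. Move along the segment from $x\in O_z$ to $y\in B(z,\sigma)\cap\Omega$, which lies in $\Omega$. If $\lambda_z$ had a first zero on it, the affine piece in use just before that zero would be nonpositive at $y$, which is impossible. Thus $O_z$ is star-shaped with respect to $B(z,\sigma)\cap\Omega$. This set contains a ball of radius $\sigma^2/2$, so Lemma \ref{bog} applies to $O_z$ with uniform constants.

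Removing the skeleton of codimension two does not disconnect $O_z$. Hence the cells containing $z$ form a connected graph, whose edges are the interior faces containing $z$.

\emph{Step 2: the divergence.} Choose a smooth function $\beta$ that vanishes near all cell boundaries, has $I_H\beta=1$, and satisfies $|\beta|+|\nabla\beta|\le C$. Put
\[
s_z=\lambda_z\nabla\cdot\psi+\beta\,I_H\psi\cdot\nabla\lambda_z .
\]
Since $\nabla\lambda_z$ is piecewise constant, $\int s_z=\int\nabla\cdot(\lambda_z\psi)=0$. Since $\sum_z\lambda_z=1$, we have $\sum_zs_z=\nabla\cdot\psi$. Therefore $w=\sum_z\cD_{O_z}s_z$ satisfies $\psi-w\in V$. If $\nabla\cdot\psi\in H^1_0(\Omega)$, then $s_z\in H^1_0(O_z)$. So $w$ obeys \eqref{L1} and \eqref{L2}, with only the cells touching $K$ on the right.

\emph{Step 3: the averages.} For $z$ a vertex of $K$, put
\[
g_{K,z}=\int_KI_H(\psi-w)\cdot\nabla\lambda_z .
\]
Then $\sum_{K\ni z}g_{K,z}=(\psi-w,\nabla\lambda_z)=0$ for each $z$, and $\sum_{z\in K}g_{K,z}=0$ for each $K$. Fix a unit normal $n_F$ on each interior face $F$. By the first identity and a spanning tree of the graph in Step 1, there are numbers $j_{F,z}$, for interior faces $F\ni z$, that depend linearly on $g$ and satisfy
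\[
\sum_{F\subset\partial K,\ F\ni z}(n_F\cdot n_K)\,j_{F,z}=g_{K,z},\qquad
|j_{F,z}|\le\sum_{K\ni z}|g_{K,z}| .
\]
Here $n_K$ is the outer normal of $K$.

In coordinates $(x',x_d)$ tangential and normal to $F$, let
\[
b_{F,z}=n_F\,\alpha(x_d)\,\beta_{F,z}(x').
\]
We take $\alpha$ and $\beta_{F,z}$ smooth, with $\alpha=1$ near $F$, and with the product supported in the interior of the union of the two cells at $F$. The hat functions of the vertices $z'$ of $F$ form a basis of the affine functions on $F$. So we can require $\int_F\beta_{F,z}\lambda_{z'}$ to be $1$ for $z'=z$ and $0$ otherwise. By shape regularity we can also require $\|b_{F,z}\|_{C^2}\le C$.

The field $W=\sum_{F,z}j_{F,z}b_{F,z}$ satisfies
\begin{equation}\label{moments}
\int_{\partial K}\lambda_zW\cdot n_K=g_{K,z}\qquad\text{for each vertex $z$ of $K$}.
\end{equation}
Summing over $z$ shows that $\nabla\cdot W$ has mean zero on $K$. It also vanishes near $\partial K$. Hence
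\[
W'=W-\sum_K\cD_K\big((\nabla\cdot W)|_K\big)
\]
belongs to $V\cap H^2(\Omega)^d$ and still satisfies \eqref{moments}. The divergence theorem gives $\int_KW'\cdot\nabla\lambda_z=g_{K,z}$. The vectors $\nabla\lambda_z|_K$ span $\mathbb R^d$, so $I_HW'=I_H(\psi-w)$.

Set $\cL\psi=w+W'$. The $H^2(K)$ norm of $W'$ is bounded by the $L^2$ norm of $I_H(\psi-w)$ on the cells touching $K$. With Step 2 this proves \eqref{L1} and \eqref{L2}.
\end{proof}

\subsection{Decay for the adjoint problem}
Let $0<\eps\le1$. A \emph{weight} is a positive Lipschitz function $\theta$ on $\overline\Omega\times\overline J$ with
\[
\Lambda|\nabla\theta|\le\eps\theta,\qquad|\theta_t|\le\eps\theta .
\]
Then $1/\theta$ is also a weight. We write
\[
\|w\|_\theta^2=\int_J\int_\Omega\theta|w|^2,\qquad
\|w\|_{1,\theta}=\|w\|_\theta+\|\nabla w\|_\theta .
\]
At each time, $\theta$ varies by a bounded factor on each $K^+$. For $w\in Z$ we have $\nabla\cdot(\theta w)=w\cdot\nabla\theta$ and $I_H(\theta w)=I_H((\theta-I_H\theta)w)$. So \eqref{poin} and \eqref{L1} give, for $w\in L^2(J;Z)$,
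\begin{equation}\label{comm}
\|w\|_\theta\le C\|\nabla w\|_\theta,\qquad
\|\cL(\theta w)\|_{1,1/\theta}\le\frac{C\eps}{\Lambda}\|w\|_\theta .
\end{equation}
The second bound gains both a small factor and a derivative.

We consider lower-order terms of the form
\begin{equation}\label{B}
\cB\psi=-a\cdot\nabla\psi+\cB_0\psi,\quad
|a|\le\Lambda,\quad|\cB_0\psi|\le\eps(|\psi|+|\nabla\psi|),
\end{equation}
where $\cB_0$ is a linear first-order differential operator in $x$ with measurable coefficients.

\begin{lemma}\label{adj}
There is $\eps=\eps(d,\sigma)>0$ with the following property. Let \eqref{B} and $|\nabla\cdot a|\le\eps$ hold on $\Omega\times J$, and let $g\in L^2(\Omega\times J)$. Then there is $\phi\in L^2(J;Z)$, with $\phi_t\in L^2(\Omega\times J)$ and $\phi(t_2)=0$, such that
\[
\mu(w):=\int_J(g+\phi_t-\cB\phi,w)-(\nabla\phi,\nabla w)\,dt
\]
vanishes for all $w\in L^2(J;Z)$. For every weight $\theta$ and every $w\in L^2(J;X)$,
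\begin{equation}\label{adjest}
\|\phi\|_{1,\theta}+\Lambda^{-1}\|\phi_t\|_\theta\le C\|g\|_\theta,\qquad
|\mu(w)|\le C\Lambda\|g\|_\theta\|\cL w\|_{1,1/\theta}.
\end{equation}
\end{lemma}

\begin{proof}
Lions' theorem on the space $Z$ gives a solution $\phi\in L^2(J;Z)$ of this backward parabolic problem \cite{LM}. Put $h=g-\cB\phi\in L^2(\Omega\times J)$. Then
\begin{equation}\label{heat}
-(\phi_t,w)+(\nabla\phi,\nabla w)=(h,w),\qquad w\in Z.
\end{equation}
The form in \eqref{heat} is symmetric, so an eigenfunction expansion gives $\phi_t\in L^2(\Omega\times J)$. Since $w-\cL w\in Z$,
\begin{equation}\label{mu}
|\mu(w)|=|\mu(\cL w)|\le\big(\|h\|_\theta+\|\phi_t\|_\theta+\|\nabla\phi\|_\theta\big)\|\cL w\|_{1,1/\theta}.
\end{equation}
The constants below do not depend on $\eps$.

We first estimate $\phi_t$. Suppose for the moment that $\phi_t\in L^2(J;Z)$, and take $w=\theta\phi_t$. Because $\phi(t_2)=0$,
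\[
-\int_J(\nabla\phi,\theta\nabla\phi_t)\,dt\ge-\frac\eps2\|\nabla\phi\|_\theta^2 .
\]
With \eqref{comm} and \eqref{mu} this yields
\[
\|\phi_t\|_\theta^2\le C\big(\|h\|_\theta+\|\nabla\phi\|_\theta\big)\|\phi_t\|_\theta
+\|\nabla\phi\|_\theta^2+C\eps\|\phi_t\|_\theta^2 .
\]
For small $\eps$ we obtain $\|\phi_t\|_\theta\le C(\|h\|_\theta+\|\nabla\phi\|_\theta)$. This argument used only \eqref{heat}. In general, extend $\phi$ and $h$ by zero beyond $t_2$, apply it to their averages over $(t,t+s)$, and let $s\to0$. By \eqref{B},
\begin{equation}\label{phit}
\|h\|_\theta+\|\phi_t\|_\theta\le C\big(\|g\|_\theta+\Lambda\|\nabla\phi\|_\theta\big).
\end{equation}

Next take $w=\theta\phi$. We have $\int_J(\phi_t,\theta\phi)\,dt\le\eps\|\phi\|_\theta^2$. The drift contributes only
\[
\Big|\int_J(a\cdot\nabla\phi,\theta\phi)\,dt\Big|
=\frac12\Big|\int_J\int_\Omega\nabla\cdot(\theta a)\,|\phi|^2\Big|\le\eps\|\phi\|_\theta^2 .
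\]
The terms containing $\cB_0$ and $\nabla\theta$ are bounded by $C\eps\|\nabla\phi\|_\theta^2$. Hence
\[
\|\nabla\phi\|_\theta^2\le C\eps\|\nabla\phi\|_\theta^2+C\|g\|_\theta\|\nabla\phi\|_\theta+|\mu(\theta\phi)|.
\]
By \eqref{comm}, \eqref{mu} and \eqref{phit},
\[
|\mu(\theta\phi)|\le\frac{C\eps}{\Lambda}\big(\|g\|_\theta+\Lambda\|\nabla\phi\|_\theta\big)\|\nabla\phi\|_\theta .
\]
For small $\eps$ it follows that $\|\nabla\phi\|_\theta\le C\|g\|_\theta$. Now \eqref{comm}, \eqref{phit} and \eqref{mu} give \eqref{adjest}.
\end{proof}

From now on $\eps$ is fixed by Lemma \ref{adj}, and $\gamma=\eps/2$.

\subsection{Proof of the screening estimate}
We prove a linear statement that is used again in Sections \ref{sec:chi} and \ref{sec:lam}. In the \emph{interior case} we put $G=S_n$ and assume A1. In the \emph{wall case} we put $G=\Omega$ and do not assume A1.

\begin{proposition}\label{linear}
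Let $e\in L^2(\Omega\times J)$, with $\nabla e\in L^2$ and $\nabla\cdot e=0$ on $G\times J$. In the wall case let $e\in L^2(J;V)$. On $G\times J$, let $r\in L^2$ and let \eqref{B} hold with $\nabla\cdot a=0$. Suppose that
\begin{equation}\label{weak}
\cA(e,\psi):=\int_J(e,-\psi_t+\cB\psi)+(\nabla e,\nabla\psi)\,dt=\int_J(r,\psi)\,dt
\end{equation}
for all $\psi\in L^2(J;Z)\cap H^1_0(J;L^2)$ that, in the interior case, vanish outside a compact subset of $G$. Then \eqref{screen} holds with $G\times J$ in place of $Q_n$.
\end{proposition}

\begin{proof}
Consider the interior case and put $m=n-1/\eps-4$. If $m<2$, the last term of \eqref{screen} alone gives the claim for large $C$. So let $m\ge2$.

Multiply $a$ by $\min\{1,\eps(n-\dist(x,S)/\Lambda)_+\}$, and extend $a$ and $\cB_0$ by zero outside $G$. This leaves $\cB$ unchanged on $S_{m+4}$ and gives $|\nabla\cdot a|\le\eps$ on $\Omega$. Apply Lemma \ref{adj} with
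\[
g=e\,\mathbf 1_{Q_0},\qquad\theta=\exp(2\gamma\delta).
\]
Since $\theta=1$ on $Q_0$, we have $\|g\|_\theta=\|e\|_{L^2(Q_0)}=:E$.

Let $\eta=\eta_1(x)\eta_2(t)$ be a smooth cutoff whose derivatives up to order two are bounded by $C$. We take $\eta_1=1$ on $S_{m-1}$ with support in $S_m$. We take $\eta_2=1$ for $t\ge t_1-m+1$ and $\eta_2=0$ for $t\le t_1-m$. Put $\Sigma=Q_n\cap\{\delta\ge m-4\}$. This set contains the supports of the derivatives of $\eta$, and it contains $K\times J$ for each cell $K$ on which $\eta_1$ is not constant. By \eqref{adjest},
\begin{equation}\label{margin}
\|\phi\|_{L^2(\Sigma)}+\|\nabla\phi\|_{L^2(\Sigma)}+\Lambda^{-1}\|\phi_t\|_{L^2(\Sigma)}\le C\exp(-\gamma n)E .
\end{equation}

Both $\nabla\cdot(\eta\phi)=\phi\cdot\nabla\eta$ and $I_H(\eta\phi)$ vanish on cells where $\eta_1$ is constant. So $\cL(\eta\phi)$ is supported in $\overline{S_{m+3}}$. Apply \eqref{L2} to $\eta\phi$, and \eqref{L1} to its difference quotients in time. With \eqref{margin} this gives
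\begin{equation}\label{Lphi}
\|\cL(\eta\phi)\|_{L^2(J;H^2)}+\Lambda^{-1}\|\partial_t\cL(\eta\phi)\|_{L^2(J;L^2)}\le C\exp(-\gamma n)E .
\end{equation}
In particular, $\psi=\eta\phi-\cL(\eta\phi)$ is admissible in \eqref{weak}.

The product rule and one integration by parts give
\begin{gather*}
\cA(e,\eta\phi)=E^2-\mu(\eta e)+\int_J(e,k)\,dt,\\
k=-\eta_t\phi+\cB(\eta\phi)-\eta\cB\phi-2\nabla\eta\cdot\nabla\phi-\phi\Delta\eta .
\end{gather*}
Using \eqref{weak}, we arrive at
\begin{equation}\label{dual}
E^2=\mu(\eta e)+\int_J(r,\psi)\,dt+\cA(e,\cL(\eta\phi))-\int_J(e,k)\,dt .
\end{equation}

We bound the terms on the right in turn. We have $\nabla\cdot(\eta e)=e\cdot\nabla\eta$, and $I_H(\eta e)=\eta I_He$ on cells where $\eta_1$ is constant. By \eqref{adjest} and \eqref{L1},
\[
|\mu(\eta e)|\le C\Lambda E\big(\|\exp(-\gamma\delta)I_He\|_{L^2(Q_n)}+\exp(-\gamma n)\|e\|_{L^2(Q_n)}\big).
\]
Also $\|\psi\|_\theta\le C\|\phi\|_\theta\le CE$ by \eqref{L1}. So the second term is at most $CE\|\exp(-\gamma\delta)r\|_{L^2(Q_n)}$.

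In the third term write $(\nabla e,\nabla\cL(\eta\phi))=-(e,\Delta\cL(\eta\phi))$ and use \eqref{Lphi}. In the fourth use $|k|\le C\Lambda(|\phi|+|\nabla\phi|)\mathbf 1_\Sigma$ and \eqref{margin}. Both terms are at most $C\Lambda\exp(-\gamma n)E\|e\|_{L^2(Q_n)}$. Dividing \eqref{dual} by $E$ proves the interior case.

In the wall case leave $\cB$ unchanged, take $\eta_1\equiv1$, and replace $Q_n$ by $\Omega\times J$. Then $\eta e\in L^2(J;X)$ and $\cL(\eta\phi)=0$, and the same computation applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Subtracting \eqref{nudged} from \eqref{true} gives, in $Q_n$,
\begin{equation}\label{erreq}
e_t-\Delta e+v\cdot\nabla e+e\cdot\nabla u+\nabla(p-q)+\chi I_He=r .
\end{equation}
Under the first alternative in A3 the convection terms are in $L^2(Q_n)$. By mollification we may then test with any $\psi$ allowed in Proposition \ref{linear}. The nudging term vanishes, since $(I_He,\psi)=(e,I_H\psi)=0$. We obtain \eqref{weak} with $a=v$ and $\cB_0\psi=\sum_i\psi_i\nabla u_i$. For the second alternative, write the convection terms as $u\cdot\nabla e+e\cdot\nabla v$.
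\end{proof}

\begin{remark}
The only property of the nudging force that was used is that it is square integrable and constant on cells. So \eqref{screen} also holds for variable gains and for noisy or delayed data. In those cases $I_He$ is the misfit with respect to the exact averages.
\end{remark}

\section{Error estimates for fixed $H$ and large $\chi$}\label{sec:chi}
We now pose \eqref{true} and \eqref{nudged} on $\Omega\times(0,\infty)$, with no-slip conditions and $f\in L^2_{\rm loc}([0,\infty);L^2(\Omega))$. We bound the misfit and remove the assumption on $v$. In this section constants may also depend on $C_\Omega$.

\medskip
A4 The true flow is resolved: $u$ is a weak solution of \eqref{true} and, for some $\Rb>0$,
\[
|u|\le U,\qquad\tau|\nabla u|\le\eps_1,\qquad\|r(t)\|\le\Rb,\qquad\Lambda^2H^{3-d/2}\Rb\le\eps_1\nu^2 .
\]
For a flow with bounded gradient and any $r\in L^\infty(0,\infty;L^2)$, A4 holds once $H$ is small. It does not involve $\chi$.

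\begin{theorem}\label{apriori}
There is $\eps_1>0$ such that the following holds under A4, for every $\chi\ge1/\tau$. Each Leray--Hopf solution $v$ of \eqref{nudged} is strong after a finite time, and for every measurable $S\subset\Omega$,
\begin{equation}\label{apr}
\limsup_{t\to\infty}\,[e]_{S,t}\le\frac{C\Lambda^2\Rb}{\chi}
+C\tau\sup_{t>0}\big\|\exp(-\gamma\dist(\cdot,S)/\ell)\,(r-I_Hr)\big\| .
\end{equation}
\end{theorem}

\begin{proof}
In cell units, $\chi\ge1$ and $\Lambda^2\Rb\le\eps_1$. We take $\eps_1\le\min\{\eps,1/4\}$ and decrease it below.

\emph{Step 1: elliptic bounds that are uniform in $\chi$.} Let $P$ be the Leray projector and $A_\chi=A+\chi PI_H$. This operator is self-adjoint, with
\[
\|A_\chi^{1/2}w\|^2=\|\nabla w\|^2+\chi\|I_Hw\|^2\ge\|w\|^2
\]
by \eqref{poin}. For $w\in D(A)$ we have $\cL w\in V$, $I_H\cL w=I_Hw$ and $\|\cL w\|_{H^1}\le C\|I_Hw\|$. Therefore
\[
\chi\|I_Hw\|^2=(A_\chi w,\cL w)-(\nabla w,\nabla\cL w)\le C\|A_\chi w\|\,\|I_Hw\| .
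\]
Lemma \ref{std}(a) and Agmon's inequality on each cell now give
\begin{equation}\label{ell}
\chi\|I_Hw\|+\|w\|_{H^2}\le C\|A_\chi w\|,\qquad
\|w\|_{L^\infty}^2\le C\|A_\chi^{1/2}w\|\,\|A_\chi w\| .
\end{equation}

\emph{Step 2: $v$ becomes strong.} Put $y=\|A_\chi^{1/2}e\|^2$. By Lemma \ref{std}(b),
\[
\|e(t)\|^2+\int_0^ty\le\|e(0)\|^2+2\Rb^2t .
\]
So $y\le3\Rb^2$ on a set of times of positive measure. Choose $t_*$ in this set so that Lemma \ref{std}(c) applies to $u$ and $v$ from $t_*$. While $v$ is strong,
\begin{equation}\label{abs}
e_t+A_\chi e=Ph,\qquad h=r-u\cdot\nabla e-e\cdot\nabla u+e\cdot\nabla e,
\end{equation}
and
\begin{equation}\label{hbound}
\|h\|\le\Rb+(\Lambda+\|e\|_{L^\infty})\,y^{1/2}.
\end{equation}
Testing \eqref{abs} with $e$ gives $\frac d{dt}\|e\|^2+y\le2\Rb^2$. Hence $\|e\|^2\le3\Rb^2$, and the integral of $y$ over any interval of length at most $1$ is at most $5\Rb^2$. Testing with $A_\chi e$ and using \eqref{ell} and \eqref{hbound} gives
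\[
y'+\tfrac12\|A_\chi e\|^2\le C(\Rb^2+\Lambda^2y+y^3).
\]
For each $t$ there is $s\in[\max\{t_*,t-1\},t]$ with $y(s)\le5\Rb^2$. Integrating from $s$ shows that $y(t)\le C\Lambda^2\Rb^2$ as long as $y\le1$. For small $\eps_1$ this bound is below $1/2$. So $v$ is strong for all $t\ge t_*$, and
\begin{equation}\label{glob}
y(t)+\int_t^{t+1}\big(\|A_\chi e\|^2+\|e_t\|^2+\chi^2\|I_He\|^2\big)\le C\Lambda^2\Rb^2 .
\end{equation}

\emph{Step 3: a maximum norm bound.} Choose $t_0\in(t_*,t_*+1)$ with $\|A_\chi e(t_0)\|\le C\Lambda\Rb$. By \eqref{ell} and the spectral theorem,
\[
\|\exp(-tA_\chi)Pw\|_{L^\infty}\le C\kappa(t)\|w\|,\qquad\kappa(t)=t^{-3/4}\exp(-t/2).
\]
Duhamel's formula, \eqref{hbound} and \eqref{glob} give
\[
\|e(t)\|_{L^\infty}\le C\Lambda^2\Rb+C\Lambda\Rb\int_{t_0}^t\kappa(t-s)\|e(s)\|_{L^\infty}\,ds .
\]
The function $\|e\|_{L^\infty}$ is locally integrable. For small $\eps_1$ the convolution operator on the right has norm at most $1/2$ on $L^1$ and on $L^\infty$. Iterating, we obtain $\|e(t)\|_{L^\infty}\le C\Lambda^2\Rb\le\eps$ for almost all $t>t_0$.

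\emph{Step 4: screening.} For $t>t_0$, equation \eqref{abs} implies \eqref{weak} with
\[
a=u,\qquad\cB_0\psi=\sum_i\psi_i\nabla u_i+e\cdot\nabla\psi .
\]
Since $I_H\psi=0$, we may replace $r$ there by $r-I_Hr$. Apply the wall case of Proposition \ref{linear} with $t_1=t$, $t_2=t+1$ and $n=t-t_0$. Sum over unit time intervals, using \eqref{glob} for the misfit. The first two terms of \eqref{screen} are then bounded by the right side of \eqref{apr}. The third is at most $C\Lambda\Rb(n+1)^{1/2}\exp(-\gamma n)$, which tends to zero.
\end{proof}

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{apriori}, suppose that $r$ vanishes within distance $\rho$ of $S$. Then
\begin{align*}
\limsup_{t\to\infty}\,[e]_{S,t}&\le C\Rb\Big(\frac{\Lambda^2}{\chi}+\tau\exp(-\gamma\rho/\ell)\Big),\\
\limsup_{t\to\infty}\|e(t)\|_{L^2(S)}&\le C\Lambda^{3/2}\tau\Rb\Big((\chi\tau)^{-1/2}+\exp\big(-\gamma\rho/(2\ell)\big)\Big).
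\end{align*}
\end{corollary}

\begin{proof}
The field $r-I_Hr$ vanishes within distance $\rho-H$ of $S$, which gives the first bound. In cell units,
\[
\|e(t)\|_{L^2(S)}^2\le[e]_{S,t}\big([e]_{S,t}+2[e_t]_{S,t}\big)\le C\Lambda\Rb\,[e]_{S,t}
\]
by \eqref{glob}. This gives the second.
\end{proof}

\begin{remark}
Theorem \ref{apriori} also covers model errors that are not localized. For a Coriolis force about a fixed axis, $\|r-I_Hr\|\le|\omega|H\|\nabla u\|$. The error left as $\chi\to\infty$ is then at most $C|\omega|H^3\nu^{-1}\sup_t\|\nabla u\|$.
\end{remark}

\section{A limited-area model without boundary data}\label{sec:lam}
Let $D\subset\Omega$ be the interior of a union of cells. We now use data and forces from $D$ only, and assume nothing outside $D$.

\medskip
A5 The true flow is resolved in $D$: on $D\times(0,T)$, where $T\le\infty$,
\[
\nabla\cdot u=0,\qquad|u|\le U,\qquad\tau|\nabla u|\le\eps_2,\qquad u_t,f\in L^\infty(0,T;L^2(D)).
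\]
A5 contains no momentum equation. We introduce the velocity scale
\[
M=U+\frac\nu H+\tau|D|^{-1/2}\sup_t\|u_t-f\|_{L^2(D)} .
\]

We change the convection term in two ways. First, we limit the stress produced by fluctuations about the data. With $v'=v-I_Hu$, let
\[
\Gamma(v)=v\otimes v-v'\otimes v'+\Theta(v')\otimes\Theta(v'),\qquad
\Theta(y)=y\min\Big\{1,\frac{\eps_2\nu}{H|y|}\Big\}.
\]
The map $\Gamma$ is globally Lipschitz. Under A5 we have $|u-I_Hu|\le\eps_2\nu/H$, so $\Gamma(u)=u\otimes u$. Second, we taper convection in a boundary zone, a device similar to the relaxation zones of regional models \cite{Dav}:
\[
\zeta(x)=\min\{1,\eps_2\dist(x,\partial D)/\ell\}.
\]

Let $V_D=\{w\in H^1(D)^d:\nabla\cdot w=0\}$, with no boundary condition, and let $Z_D=\{w\in V_D:I_Hw=0\}$. In this section norms and inner products are taken over $D$. The scheme is to find $v(t)\in V_D$ such that, for all $w\in V_D$,
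\begin{equation}\label{lam}
\frac d{dt}(v,w)+\nu(\nabla v,\nabla w)-(\zeta\Gamma(v),\nabla w)-\chi(I_H(u-v),w)=(f,w)
\end{equation}
and $(v,w)|_{t=0}=0$. For $\chi=\infty$ we impose $I_Hv=I_Hu$, drop the nudging term, and take only $w\in Z_D$.

\begin{theorem}\label{lamthm}
There is $\eps_2=\eps_2(d,\sigma)>0$ such that the following holds under A5, for $1/\tau\le\chi\le\infty$. Problem \eqref{lam} has a unique solution in $L^2_{\rm loc}([0,T);V_D)$. Suppose that $S_n\subset D$, that $n\tau\le t<T-\tau$, and that $u$ solves \eqref{true} with $R=0$ in $S_n\times(t-n\tau,t+\tau)$. Then
\begin{equation}\label{lamest}
[u-v]_{S,t}\le C\Lambda M|D|^{1/2}\Big((\chi\tau)^{-1/2}+\exp(-\gamma n/2)\Big).
\end{equation}
\end{theorem}

\begin{proof}
We use cell units. Problem \eqref{lam} is equivalent to
\begin{equation}\label{lamerr}
\frac d{dt}(e,w)+(\nabla e,\nabla w)-\big(\zeta(\Gamma(u)-\Gamma(u-e)),\nabla w\big)+\chi(I_He,w)=\mathcal F(w),
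\end{equation}
where
\[
\mathcal F(w)=(u_t-f+\nabla\cdot(\zeta u\otimes u),w)+(\nabla u,\nabla w).
\]
For $\chi=\infty$ it is posed on $Z_D$, and all terms containing $\chi$ are omitted. The initial value is the $L^2$ projection of $u(0)$ onto the closure of $V_D$ or $Z_D$. Since $|u||\nabla\zeta|\le\eps_2$, we have
\[
|\mathcal F(w)|\le CM|D|^{1/2}\|w\|_{H^1},\qquad\|e(0)\|\le M|D|^{1/2}.
\]
The nonlinear term is globally Lipschitz from $L^2(D)$ to the dual of $V_D$. Lions' theorem and the contraction principle, applied on successive intervals of fixed length, give a unique global solution.

The map $\Theta$ is $1$-Lipschitz, $|\Theta|\le\eps_2$, and $|u-I_Hu|\le\eps_2$. Therefore
\begin{equation}\label{split}
\Gamma(u)-\Gamma(v)=u\otimes e+e\otimes u+N,\qquad|N|\le4\eps_2|e| .
\end{equation}
Because $\zeta$ vanishes on $\partial D$, integration by parts gives
\[
\big(\zeta(u\otimes e+e\otimes u),\nabla e\big)=-\frac12\int_D(u\cdot\nabla\zeta)|e|^2-(e\cdot\nabla(\zeta u),e).
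\]
So for $w=e$ the nonlinear term in \eqref{lamerr} is at most $C\eps_2\|e\|_{H^1}^2$ in absolute value. By \eqref{poin}, $\|e\|^2\le\|\nabla e\|^2+\chi\|I_He\|^2$. For small $\eps_2$ we obtain
\[
\frac d{dt}\|e\|^2+\|\nabla e\|^2+\chi\|I_He\|^2\le CM^2|D|.
\]
Hence, for all times $s$ and all intervals $(s,s+1)\subset(0,T)$,
\begin{equation}\label{lambound}
\|e(s)\|^2\le CM^2|D|,\qquad\int_s^{s+1}\|I_He\|^2\le CM^2|D|\,\chi^{-1}.
\end{equation}
This proves \eqref{lamest} if $n\le2/\eps_2$.

Otherwise put $n'=n-1/\eps_2$ and extend $e$ by zero to $\Omega$. On $S_{n'}$ we have $\zeta=1$. So $\mathcal F$ vanishes on divergence-free fields with compact support in $S_{n'}$, for times in $(t-n',t+1)$. By \eqref{lamerr} and \eqref{split}, equation \eqref{weak} holds there with $r=0$, $a=u$ and
\[
\cB_0\psi=\sum_i\psi_i\nabla u_i-(N:\nabla\psi)\frac{e}{|e|^2}.
\]
The last term is defined to be zero where $e=0$. Condition \eqref{B} holds if $4\eps_2\le\eps$. Proposition \ref{linear} and \eqref{lambound} give
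\[
[e]_{S,t}\le C\Lambda M|D|^{1/2}\big(\chi^{-1/2}+(n'+1)^{1/2}\exp(-\gamma n')\big),
\]
and \eqref{lamest} follows.
\end{proof}

\begin{corollary}\label{polylog}
There is $C_0=C_0(d,\sigma)$ with the following property. Let $S=K$ be a cell, $0<\mathrm{tol}<1$, and $n=C_0\log(2\Lambda/\mathrm{tol})$. Let $S_n\subset\Omega$, and let $D$ consist of the cells that meet $S_n$. Suppose that A5 and \eqref{true} with $R=0$ hold in $D$ up to time $T=(n+2)\tau$. Then the solution of \eqref{lam} with $\chi=\infty$ uses at most $C(\Lambda n)^d$ cell averages, and
\[
|K|^{-1/2}\,[u-v]_{K,n\tau}\le\mathrm{tol}\cdot M .
\]
\end{corollary}

\begin{proof}
The number of cells and $|D|/|K|$ are both at most $C(\Lambda n)^d$. By \eqref{lamest}, the left side is at most $C\Lambda(\Lambda n)^{d/2}\exp(-\gamma n/2)M$. Take $C_0$ large.
\end{proof}

The number of sensors does not depend on the size of the domain. A resolved flow can therefore be reconstructed in the interior on overlapping patches that never communicate. In particular, given $f$, its subgrid part is a function of the recent and nearby coarse data, up to an exponentially small error.

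\section{Lower bounds}\label{sec:lower}
\subsection{The term $\chi^{-1}$}
The pressure prevents the nudging force from absorbing a net momentum input near its source. This leaves an error on every surrounding shell.

\begin{proposition}\label{tail}
Let $b\ge10H$, $B(x_0,2b)\subset\Omega$, $S=\{b<|x-x_0|<2b\}$ and $\chi\ge1/\tau$. Let $u,v$ be weak solutions of \eqref{true}, \eqref{nudged} on $(t,t+\tau)$, with $|u|,|v|\le U$ and $r=0$ in $S$. Suppose that $\int_{B(x_0,b)}r\cdot\xi\ge F>0$ on this interval, for a fixed unit vector $\xi$. Then
\[
[e]_{S,t}\ge\frac{cF}{\Lambda\,b^{d/2}\,\chi}.
\]
\end{proposition}

\begin{proof}
Choose a smooth divergence-free field $\varphi$ and a smooth function $\pi$, both supported in $B(x_0,1.8b)$, with $\varphi=\nabla\pi=\xi$ on $B(x_0,1.2b)$. By scaling we may assume $|\nabla^j\varphi|\le Cb^{-j}$ for $j\le2$, and $|\nabla\pi|\le C$. Let $\pi_H$ be the piecewise affine interpolant of $\pi$. Then $(e,\nabla\pi_H)=0$. Testing the error equation with $\varphi$ gives
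\begin{align*}
(r,\varphi)={}&\frac d{dt}(e,\varphi-\nabla\pi_H)+\chi(e,I_H\varphi-\nabla\pi_H)\\
&-\nu(e,\Delta\varphi)-(u\otimes u-v\otimes v,\nabla\varphi).
\end{align*}
The fields $\varphi-\nabla\pi_H$ and $I_H\varphi-\nabla\pi_H$ are bounded by $C$. Like $\nabla\varphi$, they vanish outside $S$. Average the identity against a nonnegative bump function on $(t,t+\tau)$. This gives
\[
F\le C\Big(\frac1\tau+\chi+\frac\nu{b^2}+\frac Ub\Big)b^{d/2}[e]_{S,t}\le C\Lambda\chi\,b^{d/2}[e]_{S,t}.\qedhere
\]
\end{proof}

\subsection{The screening length}
Let $d=3$. Divide space into cubes of side $H/\sqrt3$, and divide each cube into six tetrahedra in the standard way. Put $k_0=50\sqrt3\,\pi/H$.

\begin{proposition}\label{length}
There are nonzero fields $w_j=W_j(x_1,x_2)\exp(-k_jx_3)$, $j=0,1$, with $W_j$ periodic, $\nabla\cdot w_j=0$ and $I_Hw_j=0$, such that:

(a) every multiple of $w_0$ is a steady solution of the unforced NSE;

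(b) $U\partial_3w_1-\nu\Delta w_1=0$ and $0<k_1\le C/\ell$.
\end{proposition}

\begin{proof}
Consider the real functions $\Psi(x_1,x_2)$ that have the periods of the mesh and satisfy $-\Delta\Psi=k_0^2\Psi$. They form a space of dimension $20$, the number of integer points on the circle of radius $25$. Let $k_1>0$ solve $\nu k_1^2+Uk_1=\nu k_0^2$. Then $k_1\ell\le k_0H+(k_0H)^2$. For $\Psi_0,\Psi_1$ in this space put
\[
w_0=\nabla\big(\Psi_0\exp(-k_0x_3)\big),\qquad
w_1=(\partial_2\Psi_1,-\partial_1\Psi_1,0)\exp(-k_1x_3).
\]
The field $w_0$ is the gradient of a harmonic function, which gives (a). The equation in (b) follows by substitution.

A lattice translation multiplies $w_j$ by a constant. So $I_Hw_j=0$ as soon as the averages vanish on the six cells of one cube. These are $18$ linear conditions on $\Psi_j$, and they have a nonzero solution.
\end{proof}

By (a), for small $\alpha$ the flows $\pm\alpha w_0$ are resolved in the half space $x_3>0$ and have the same data there. No method using these data can have, for both flows, an error that decays faster than $\exp(-k_0x_3)$.

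For (b), take $u=(0,0,U)$ and $v=u-\alpha w_1$ in a large cube. These solve \eqref{true} and \eqref{nudged} for every $\chi$, with $f=-r=\alpha^2w_1\cdot\nabla w_1$ and zero misfit. They satisfy A3 for small $\alpha$. Suppose that \eqref{screen} held with another length $\ell'$ in place of $\ell$. Dividing by $\alpha$ and letting $\alpha\to0$, and then $n\to\infty$, would give $k_1\ell'\ge\gamma$. Hence $\ell'\ge c\ell$.

\section{Conclusion}
Where cell averages resolve a flow and the nudged velocity is bounded, a distant model error acts only through the data misfit and an exponentially small remainder (Theorem \ref{main}). Under A4 the misfit is $\mathcal O(\chi^{-1})$ at fixed $H$. This gives the estimate \eqref{law}, whose dependence on $\chi$ is sharp. The same mechanism yields a limited-area scheme that needs no boundary data.

The proofs use simplicial cell averages and continuous time, and the constants have not been optimized. We have not treated finite element discretizations. For the unmodified scheme \eqref{nudged} under purely local assumptions on $u$, the local bound on $v$ in A3 remains a hypothesis. Removing it is an open problem.

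\end{document}
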